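\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{result}{Result}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Uniform Approximation Theorems for Conditional Poisson Sampling Designs without Moment Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
H\'ajek approximated the Horvitz-Thompson estimator under conditional Poisson sampling by the residual of a regression on the sample size under Poisson sampling. This paper shows that, if the regression coefficient is trimmed, the approximation needs no assumption about the population and holds jointly for exponentially many study variables. For $m$ variables the error is at most $C(\log^{2}(2m)/d)^{1/4}$, uniformly over all rectangles, where $d$ is the variance of the Poisson sample size and $C$ is an absolute constant. The range $\log m=o(\sqrt d)$ cannot be enlarged by any choice of coefficients. For one variable the best possible uniform error is of exact order $d^{-1/3}$ for every design. As an application, stable limit laws are derived for the uniform errors of the Horvitz-Thompson and H\'ajek estimators of a distribution function when the inclusion probabilities accumulate at zero.
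\end{abstract}

\section{Introduction}

Pasquazzi \cite{Pas}, refining the work of Bertail, Chautru and Cl\'emen\c{c}on \cite{BCC}, proved functional central limit theorems for conditional Poisson sampling (henceforth CPS) which allow the inclusion probabilities to be proportional to a size variable with arbitrarily small values. The finite-dimensional part of his proofs relies on a device of H\'ajek \cite{Haj64}: the Horvitz-Thompson estimator is replaced by a sum of independent terms, the residual of its Poisson counterpart after regression on the random sample size. H\'ajek's error bound concerns one study variable at a time and is relative to the design standard deviation. When some inclusion probabilities are very small, this standard deviation may be dominated by units which are hardly ever sampled, and the bound then says nothing about the bulk of the distribution. In \cite{Pas} this is ruled out by a moment condition which involves the reciprocal of the size variable. It is natural to ask whether the passage to independent sampling needs any condition on the population at all, and for how many study variables it can be made simultaneously.

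The present paper answers both questions. Let $d$ be the variance of the size of the canonical Poisson sample. With H\'ajek's regression coefficient the approximation can fail completely. With a trimmed coefficient, the joint laws of any $m$ estimators under the two designs differ on rectangles by at most $C(\log^{2}(2m)/d)^{1/4}$ (Theorem \ref{main}). No Lindeberg, moment or tightness condition is involved, the inclusion probabilities are arbitrary, and a limit law need not exist. The bound tends to zero when $\log m=o(\sqrt d)$, and this range is optimal already for simple random sampling (Theorem \ref{threshold}). For $m=1$ the best possible uniform error has the exact order $d^{-1/3}$ for every CPS design (Theorem \ref{cuberoot}).

The known functional limit theorems for CPS \cite{BCC,BLR,HW,Pas} have Gaussian limits and impose moment conditions or lower bounds on the inclusion probabilities (for \cite{HW} see also \cite{Comment,Corr}). The recent sharp inequality of Cesari and Colomboni \cite{CC} holds for all CPS designs, but it concerns only covariances. For equal probabilities, H\'ajek \cite{Haj60} studied non-Gaussian limits of a single sum. The closest earlier result seems to be the invariance principle of Filmus and Mossel \cite{FM}, which compares simple random sampling with Bernoulli sampling without passing through a Gaussian law. It applies to one low-degree harmonic polynomial (in degree one, this is H\'ajek's residual) and bounds the L\'evy distance after normalization by the standard deviation. The corresponding bound for distribution functions in \cite{FKMW} assumes small influences. A logarithmic dependence on the number of linear statistics is familiar from Gaussian approximation under moment conditions \cite{CCK} and, without regularity conditions, from pseudorandom generators for polytopes \cite{OST}.

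Several ideas are borrowed. The comparison of neighbouring sample sizes is also the strategy of \cite{FM}. The grouping of two samples by their union and intersection has been used for CPS in \cite{RS}. The main external tool is Kane's bound for the sensitivity of an intersection of half-spaces \cite{Kane}, which is applied to random blocks of units as in \cite{Peres,Kane}. These are connected by an argument in the style of L\'evy's symmetrization inequality: trimming ensures that the residual total of a random block takes either sign with probability bounded away from zero, so that adding a block is not much more harmful than exchanging two blocks. The proof for $m=1$ combines the Fourier method of Erd\H{o}s and R\'enyi \cite{ER} with the use of extreme terms for smoothing, which comes from the proofs of Kolmogorov's uniform limit theorem (see \cite{LeCam}).

Section \ref{notation} fixes the notation and Section \ref{tools} states the published inequalities that will be needed. Section \ref{cps} contains three lemmas about CPS designs. The approximation theorems and the lower bounds are proved in Section \ref{approx}. Section \ref{processes} applies them to Horvitz-Thompson and H\'ajek empirical processes.

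\section{Notation and Definitions}\label{notation}

Samples are subsets of $U:=\{1,\dots,N\}$. For $x\in\mathbb{R}^{N}$ and $s\subset U$ write $x(s):=\sum_{i\in s}x_{i}$. Let $p\in(0,1]^{N}$ be such that $n:=p(U)$ is an integer, and let $\xi$ be a Poisson sample, so that the indicators $\xi_{i}:=\one\{i\in\xi\}$ are independent with means $p_{i}$. Put
\[K:=|\xi|-n,\qquad v_{i}:=p_{i}(1-p_{i}),\qquad d:=v(U)=\operatorname{Var}K.\]
A \textbf{CPS sample} $S$ has the law of $\xi$ given $K=0$. Every CPS design with positive inclusion probabilities $\pi_{i}:=P\{i\in S\}$ has such a \emph{canonical} representation (see Section 4 in \cite{Pas}). The Horvitz-Thompson estimator of a total $\sum_{i}y_{i}$ is $x(S)$ with $x_{i}:=y_{i}/\pi_{i}$. It will be compared with the sum of independent random variables
\[T(x,b):=x(\xi)-bK,\qquad b\in\mathbb{R}.\]
For $x^{1},\dots,x^{m}\in\mathbb{R}^{N}$ and $b_{1},\dots,b_{m}\in\mathbb{R}$ the error is measured by
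\[\Delta\big((x^{j});(b_{j})\big):=\sup\Big|P\{x^{j}(S)\in J_{j}\text{ for all }j\}-P\{T(x^{j},b_{j})\in J_{j}\text{ for all }j\}\Big|,\]
where the supremum ranges over all nonempty intervals $J_{1},\dots,J_{m}$, including points and unbounded intervals. Units with $p_{i}=1$ add the same constant to both statistics and have $v_i=0$. They will be deleted in the proofs of Sections \ref{cps} and \ref{approx}.

H\'ajek's coefficient is $R_{0}(x):=\sum_{i}v_{i}x_{i}/d$. To trim it at a level $\lambda>0$, arrange the units by increasing $x_{i}$, breaking ties by label. Let $O^{-}$ be the shortest initial segment with $v(O^{-})\geq\lambda$, let $O^{+}$ be the shortest final segment with $v(O^{+})\geq\lambda$, and let $O^{0}$ consist of the other units. If $d>2\lambda+1/2$, these three sets partition $U$ and $v(O^{0})>0$. The \textbf{trimmed coefficient} is then
\[R_{\lambda}(x):=\frac{1}{v(O^{0})}\sum_{i\in O^{0}}v_{i}x_{i}.\]
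For smaller $d$ put $R_{\lambda}(x):=0$. Like $R_0(x)$, it depends on the whole population, so it serves to describe a distribution and does not define an estimator. The \textbf{residuals} $z_{i}:=x_{i}-R_{\lambda}(x)$ satisfy
\begin{equation}\label{trim}
\max_{O^{-}}z_i\leq\min_{O^{0}}z_i\leq\max_{O^{0}}z_i\leq\min_{O^{+}}z_i,\qquad\sum_{i\in O^{0}}v_{i}z_{i}=0,\qquad\lambda\leq v(O^{\pm})\leq\lambda+\tfrac14,
\end{equation}
and
\begin{equation}\label{shift}
x(S)=z(S)+nR_{\lambda}(x),\qquad T(x,R_{\lambda}(x))=z(\xi)+nR_{\lambda}(x).
\end{equation}

The letters $c$ and $C$ denote positive absolute constants which may change from one occurrence to the next. The upper bounds for $\Delta$ are trivial for bounded $d$, and all lemmas are understood to hold for $d$ larger than an absolute constant. The total variation distance $d_{TV}$ is the supremum of the differences of probabilities, and $Q(Z;\ell):=\sup_{t}P\{t\leq Z\leq t+\ell\}$.

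\section{Auxiliary inequalities}\label{tools}

Besides Bernstein's inequality and the Berry-Esseen theorem, the following published results will be used.

\begin{result}[Kane \cite{Kane}, Theorem 1]\label{kane}
Let $\mathcal{C}\subset\{0,1\}^{M}$ be an intersection of $k\geq2$ half-spaces. Let $\omega$ be uniform on $\{0,1\}^{M}$ and let $\omega'$ be obtained from it by changing one uniformly chosen coordinate. Then
\[P\{\omega\in\mathcal{C},\ \omega'\notin\mathcal{C}\}\leq C\sqrt{(\log k)/M}.\]
\end{result}

\begin{result}[Hoeffding \cite{Hoe}, Theorem 4]\label{hoeffding}
The expectation of a convex function of the sum of $k$ numbers drawn uniformly without replacement from a finite list is at most the corresponding expectation for $k$ draws with replacement.
\end{result}

\begin{result}[Kolmogorov-Rogozin inequality; see Chapter 2 in \cite{Petrov}]\label{rogozin}
For independent random variables $Z_{i}$ and $\ell>0$,
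\[Q\Big(\sum_{i}Z_{i};\ell\Big)\leq C\Big(\sum_{i}[1-Q(Z_{i};\ell)]\Big)^{-1/2}.\]
\end{result}

\begin{result}[Smoothing inequality; see Section 5.1 in \cite{Petrov}]\label{smoothing}
For random variables $Z,Z'$ and $\ell>0$,
\[\sup_{t}|P\{Z\leq t\}-P\{Z'\leq t\}|\leq C\int_{-1/\ell}^{1/\ell}\frac{|Ee^{\ii tZ}-Ee^{\ii tZ'}|}{|t|}\,dt+C\,Q(Z';\ell).\]
\end{result}

\section{Conditional Poisson sampling}\label{cps}

Let $\varphi_{i}(t):=E\exp\{\ii t(\xi_{i}-p_{i})\}$. Then $|\varphi_{i}(t)|^{2}=1-4v_{i}\sin^{2}(t/2)$, and on $[-1,1]$ the function $\psi_{i}:=\log\varphi_{i}$ has second derivative $-v_{i}e^{\ii t}/(1-p_{i}+p_{i}e^{\ii t})^{2}$. Hence
\begin{equation}\label{chf}
|\varphi_{i}(t)|\leq e^{-cv_{i}t^{2}}\quad(|t|\leq4),\qquad|\psi_{i}''(t)+v_{i}|\leq Cv_{i}|t|\quad(|t|\leq1).
\end{equation}
The first lemma is the classical local limit theorem together with an immediate consequence.

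\begin{lem}[Local approximation]\label{local}
\begin{itemize}
\item[(i)] If $W$ is a sum of independent indicators with mean $\mu$ and variance $\sigma^{2}\geq1$, then for every integer $k$
\[\Big|P\{W=k\}-(2\pi\sigma^{2})^{-1/2}e^{-(k-\mu)^{2}/(2\sigma^{2})}\Big|\leq C\sigma^{-2}.\]
\item[(ii)] If $O\subset U$ and $d_{0}:=d-v(O)\geq d/2$, then for every $s\subset O$
\[\left|\frac{P\{S\cap O=s\}}{P\{\xi\cap O=s\}}-\sqrt{\frac{d}{d_{0}}}\exp\left\{-\frac{(|s|-p(O))^{2}}{2d_{0}}\right\}\right|\leq Cd^{-1/2}.\]
In particular, $d_{TV}(S\cap O,\xi\cap O)\leq C(v(O)/d+d^{-1/2})$ and $\max_{i}|\pi_{i}/p_{i}-1|\leq Cd^{-1/2}$.
\end{itemize}
\end{lem}

\begin{proof}
By (\ref{chf}), the characteristic function of $W-\mu$ differs from $e^{-\sigma^{2}t^{2}/2}$ by at most $C\sigma^{2}|t|^{3}e^{-c\sigma^{2}t^{2}}$ for $|t|\leq1$, and by at most $2e^{-c\sigma^{2}}$ for $1\leq|t|\leq\pi$. Fourier inversion gives (i). The ratio in (ii) equals $P\{|\xi\setminus O|=n-|s|\}/P\{|\xi|=n\}$, and (i) applies to the numerator and to the denominator. The total variation distance is at most the largest value of this ratio minus one. For the last claim take $s=O=\{i\}$.
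\end{proof}

Let $\mathcal{K}:=\{a\in\mathbb{Z}:a^{2}\leq(d\log d)/2\}$. Lemma \ref{local} and the Berry-Esseen theorem give
\begin{equation}\label{levels}
P\{K=a\}\geq1/d\quad(a\in\mathcal{K}),\qquad P\{K\notin\mathcal{K}\}\leq Cd^{-1/4}.
\end{equation}

The next lemma reduces the comparison of different sample sizes to simple random sampling. Let $(\xi',K')$ be an independent copy of $(\xi,K)$ and define
\[I:=\xi\cap\xi',\qquad D:=\xi\,\triangle\,\xi',\qquad V:=\xi\setminus\xi',\qquad\mathcal{G}:=\big\{\big||D|-2d\big|\leq2d^{3/4}\big\}.\]
For $a\in\mathcal{K}$ let $P_{a}:=P\{\,\cdot\mid K=a,\ K'=-a\}$. By (\ref{levels}), $P_{a}\leq d^{2}P$. Under $P_{a}$ the set $I\cup V$ has the law of $\xi$ given $K=a$, and $|D|=2h$ with $h:=n-|I|$.

\begin{lem}[Two samples]\label{two}
Let $a,a'\in\mathcal{K}$. Then
\begin{itemize}
\item[(i)] under $P_{a}$ and given $(I,D)$, the set $V$ is a uniform $(h+a)$-subset of $D$;
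\item[(ii)] $P_{a}(\mathcal{G}^{c})\leq Ce^{-c\sqrt d}$;
\item[(iii)] the laws of $(I,D)$ under $P_{a}$ and $P_{a'}$ are at total variation distance at most
\[\eta(a,a'):=C(a^{2}+a'^{2})d^{-5/4}+Ce^{-c\sqrt d}.\]
\end{itemize}
\end{lem}

\begin{proof}
The probability of a realization of $(\xi,\xi')$ is
\[q(I,D):=\prod_{i\in I}p_{i}^{2}\prod_{i\in D}v_{i}\prod_{i\notin I\cup D}(1-p_{i})^{2}.\]
It does not depend on $V$, which proves (i). Under $P$, the size $|D|$ is a sum of independent indicators and has mean $2d$. So (ii) follows from Bernstein's inequality and $P_{a}\leq d^{2}P$.

Under $P_{a}$, a pair $(I,D)$ with $2|I|+|D|=2n$ has probability proportional to $q(I,D)\binom{2h}{h+a}$. For $|h-d|\leq d^{3/4}$ the logarithm of
\[\binom{2h}{h+a}\Big/\binom{2h}{h}=\prod_{j=1}^{|a|}\frac{h-j+1}{h+j}\]
has a derivative with respect to $h$ between $0$ and $Ca^{2}/d^{2}$, so its oscillation is at most $Ca^{2}d^{-5/4}$. Conditionally on $\mathcal{G}$, the law of $(I,D)$ under $P_{a}$ therefore has density at least $\exp(-Ca^{2}d^{-5/4})$ with respect to its law under $P_{0}$. Part (iii) follows from this, from (ii) and from the triangle inequality.
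\end{proof}

The third lemma explains the role of trimming. Put $r:=\lceil\sqrt d\rceil$. Call a set $V_{1}\subset U$ \textbf{$c_{0}$-balanced} for $z$ if $|V_{1}|\geq2r$ and if, for every integer $k\in[r,2r]$, a uniform $k$-subset $B$ of $V_{1}$ satisfies
\[P\{z(B)\geq0\}\geq c_{0}\qquad\text{and}\qquad P\{z(B)\leq0\}\geq c_{0}.\]

\begin{lem}[Signs of residual totals]\label{signs}
There is an absolute constant $c_{0}>0$ such that, for every $x\in\mathbb{R}^{N}$ and $z_{i}:=x_{i}-R_{\sqrt d}(x)$,
\[P\{V\text{ is not $c_{0}$-balanced for }z\}\leq Ce^{-c\sqrt d}.\]
\end{lem}

\begin{proof}
Write $\lambda:=\sqrt d$, so that $\lambda\leq k\leq4\lambda$. Only (\ref{trim}) will be used, and (\ref{trim}) is preserved when $z$ changes sign and $O^{-}$ and $O^{+}$ are exchanged. It is therefore enough to treat the event $z(B)\geq0$.

The set $V$ contains the units independently with probabilities $v_{i}$. Let $L\subset U$ be a fixed set with $v(L)\leq3\lambda$. By Bernstein's inequality,
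\begin{equation}\label{typical1}
\big||V|-d\big|\leq d/4\qquad\text{and}\qquad|V\cap L|\leq6\lambda
\end{equation}
outside an event of probability $Ce^{-c\lambda}$. If (\ref{typical1}) holds, drawing $B$ unit by unit shows that
\begin{equation}\label{avoid}
P\{B\cap L=\emptyset\mid V\}\geq(1-12\lambda/d)^{4\lambda}\geq e^{-96}.
\end{equation}

Let $z_{+}:=\min_{O^{+}}z_i\geq0$. If $z_{+}=0$, then $z$ vanishes on $O^{0}$ by (\ref{trim}). In this case $z_{i}\geq0$ outside $L:=O^{-}$, and (\ref{avoid}) completes the proof.

Assume now that $z_{+}>0$. For $\gamma\geq z_{+}$ define
\[u_{i}:=\max\{\min(z_{i},z_{+})/\gamma,\,-1\}\in[-1,1],\qquad i\notin O^{-}.\]
The sum $\sum_{i\notin O^{-}}v_{i}u_{i}^{2}$ is continuous in $\gamma$, is at least $v(O^{+})\geq\lambda$ at $\gamma=z_{+}$, and tends to zero as $\gamma\to\infty$. Fix $\gamma$ so that it equals $\lambda$. Since $u_{i}\geq z_{i}/\gamma$ on $O^{0}$ and $u_{i}>0$ on $O^{+}$, one has $\sum_{i\notin O^{-}}v_{i}u_{i}\geq0$. Let $L':=\{i\notin O^{-}:u_{i}=-1\}$ and $L:=O^{-}\cup L'$. Then $v(L')\leq\lambda$, $v(L)\leq3\lambda$, and $z_{i}\geq\gamma u_{i}$ outside $L$. Moreover,
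\[\mu_{1}:=\sum_{i\notin L}v_{i}u_{i}\geq v(L'),\qquad\mu_{2}:=\sum_{i\notin L}v_{i}u_{i}^{2}=\lambda-v(L'),\]
so that $\mu_{1}\geq0$, $\mu_{2}\leq\lambda$ and $\max(\mu_{1},\mu_{2})\geq\lambda/2$.

For $l=1,2$ the sum $A_{l}:=\sum_{i\in V\setminus L}u_{i}^{l}$ has mean $\mu_{l}$ and variance at most $\lambda$, and its terms are bounded by one. For an absolute constant $\delta\in(0,1/4]$ to be chosen below, Bernstein's inequality gives
\begin{equation}\label{typical2}
|A_{1}-\mu_{1}|\leq\delta\lambda\qquad\text{and}\qquad|A_{2}-\mu_{2}|\leq\delta\lambda
\end{equation}
outside an event of probability $4e^{-c\delta^{2}\lambda}$.

Fix a set $V$ which satisfies (\ref{typical1}) and (\ref{typical2}), condition on $B\cap L=\emptyset$, and put $Z:=u(B)$. Now $B$ is a simple random sample from $V\setminus L$ with a sampling fraction $\rho\in[1/(2\lambda),8/\lambda]$. Thus
\[EZ=\rho A_{1}\geq-8\delta,\qquad\operatorname{Var}Z=\vartheta\big(\rho A_{2}-(EZ)^{2}/k\big),\]
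where $\vartheta\in[1/2,1]$ is the finite population correction. Since $\max(A_{1},A_{2})\geq\lambda/4$, it follows that
\[EZ^{2}\geq\tfrac12\big(\rho A_{2}+(\rho A_{1})^{2}\big)\geq1/128.\]
On the other hand $\rho A_{2}\leq10$, and the centred values of $u$ are bounded by $2$. Result \ref{hoeffding} therefore gives $E(Z-EZ)^{4}\leq4\cdot10+3\cdot10^{2}$. Consequently $EZ^{4}\leq C_{1}(EZ^{2})^{2}$ with an absolute constant $C_{1}$ which does not depend on $\delta$, and H\"older's inequality yields $E|Z|\geq(EZ^{2}/C_{1})^{1/2}$. Choose $\delta$ so that $16\delta\leq(128C_{1})^{-1/2}$. Then
\[E\max(Z,0)=\tfrac12(E|Z|+EZ)\geq\tfrac14(EZ^{2}/C_{1})^{1/2},\]
and $P\{Z>0\}\geq1/(16C_{1})$ by the Cauchy-Schwarz inequality. Since $z(B)\geq\gamma Z$, the lemma follows from (\ref{avoid}) with $c_{0}:=e^{-96}/(16C_{1})$.
\end{proof}

\section{Uniform approximation theorems for CPS designs}\label{approx}

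\subsection{Many study variables}

Fix $x^{1},\dots,x^{m}\in\mathbb{R}^{N}$ and let $z^{1},\dots,z^{m}$ be their residual vectors at the level $\lambda=\sqrt d$. For nonempty intervals $J_{1},\dots,J_{m}$ define
\[\mathcal{A}:=\{s\subset U:z^{j}(s)\in J_{j}\text{ for all }j\},\qquad g(a):=P\{\xi\in\mathcal{A}\mid K=a\}.\]

\begin{lem}[Change of the sample size]\label{step}
If $a,a'\in\mathcal{K}$ and $r\leq|a-a'|\leq2r$, then
\[|g(a)-g(a')|\leq C\sqrt{\log(2m)}\,d^{-1/4}+C(a^{2}+a'^{2})d^{-5/4}+Cme^{-c\sqrt d}.\]
\end{lem}

\begin{proof}
The roles of $a$ and $a'$ can be exchanged, so it suffices to bound $g(a)-g(a')$ from above. Put $k:=|a-a'|$ and work under $P_{a}$. On $\mathcal{G}$ both $V$ and $D\setminus V$ have at least $d/2$ elements. On this event draw uniform $k$-subsets $B^{-}\subset V$ and $B^{+}\subset D\setminus V$, independently given $(\xi,\xi')$, and define
\[V':=\begin{cases}V\cup B^{+}&\text{if }a'>a,\\V\setminus B^{-}&\text{if }a'<a,\end{cases}\qquad V^{*}:=(V\cup B^{+})\setminus B^{-}.\]
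Given $(I,D)$, the set $V'$ is a uniform $(h+a')$-subset of $D$. Hence Lemma \ref{two} shows that
\begin{equation}\label{exit}
g(a)-g(a')\leq P_{a}\{\mathcal{G},\ I\cup V\in\mathcal{A},\ I\cup V'\notin\mathcal{A}\}+P_{a}(\mathcal{G}^{c})+\eta(a,a').
\end{equation}

First, $V'$ will be replaced by $V^{*}$. Let $\mathcal{B}$ be the event that both $V$ and $D\setminus V=\xi'\setminus\xi$ are $c_{0}$-balanced for all of $z^{1},\dots,z^{m}$. These two sets have the same law under $P$. Lemma \ref{signs} and $P_{a}\leq d^{2}P$ therefore give $P_{a}(\mathcal{B}^{c})\leq Cme^{-c\sqrt d}$. Condition on $(\xi,\xi')$ and on the block which was used to form $V'$, and suppose that $\mathcal{G}\cap\mathcal{B}$ occurs and that $I\cup V'\notin\mathcal{A}$. Choose the first $j$ for which $z^{j}(I\cup V')$ lies to the right or to the left of $J_{j}$. The other block is still uniformly distributed, and
\[z^{j}(I\cup V^{*})-z^{j}(I\cup V')=\begin{cases}-z^{j}(B^{-})&\text{if }a'>a,\\z^{j}(B^{+})&\text{if }a'<a.\end{cases}\]
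With conditional probability at least $c_{0}$ this difference is zero or points away from $J_{j}$, and then $I\cup V^{*}\notin\mathcal{A}$. The first term on the right side of (\ref{exit}) is thus at most
\begin{equation}\label{swap}
c_{0}^{-1}P_{a}\{\mathcal{G},\ I\cup V\in\mathcal{A},\ I\cup V^{*}\notin\mathcal{A}\}+Cme^{-c\sqrt d}.
\end{equation}

Next, fix a pair $(I,D)$ for which $\mathcal{G}$ holds, and let $M:=\lfloor d/(4r)\rfloor\geq c\sqrt d$. Then $Mk\leq d/2\leq h-|a|$. One can therefore choose, uniformly at random, pairwise disjoint subsets $B_{l}^{0},B_{l}^{1}$ $(l=1,\dots,M)$ and $V_{0}$ of $D$ such that $|B_{l}^{0}|=|B_{l}^{1}|=k$ and $|V_{0}|=h+a-Mk$. For $\omega\in\{0,1\}^{M}$ put
\[V(\omega):=V_{0}\cup\bigcup_{l=1}^{M}B_{l}^{\omega_{l}}.\]
Let $(\omega,\omega')$ be as in Result \ref{kane} and independent of these subsets. By invariance under permutations of $D$, both $(V(\omega),V(\omega'))$ and $(V,V^{*})$ are uniform on the ordered pairs of $(h+a)$-subsets of $D$ which have $h+a-k$ elements in common. Once the subsets are fixed, every $z^{j}(I\cup V(\omega))$ is an affine function of $\omega$, so $\{\omega:I\cup V(\omega)\in\mathcal{A}\}$ is an intersection of $2m$ half-spaces. By Result \ref{kane}, the probability in (\ref{swap}) is at most $C\sqrt{\log(2m)/M}$. This proves the lemma.
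\end{proof}

\begin{thm}[Uniform approximation]\label{main}
There is an absolute constant $C$ such that for every CPS design with $d>0$, every $m\geq1$ and all $x^{1},\dots,x^{m}\in\mathbb{R}^{N}$,
\[\Delta\big((x^{j});(R_{\sqrt d}(x^{j}))\big)\leq C\left(\frac{\log^{2}(2m)}{d}\right)^{1/4}.\]
\end{thm}

\begin{proof}
By (\ref{shift}) it suffices to bound $|g(0)-Eg(K)|$ uniformly in the intervals. It may be assumed that $\log(2m)\leq c\sqrt d/2$, with $c$ as in Lemma \ref{step}, because otherwise the conclusion is trivial. The last term in Lemma \ref{step} is then at most $Cd^{-1/4}$.

Every $a\in\mathcal{K}$ can be reached from $0$ in at most $2+|a|/r$ steps with lengths in $[r,2r]$, through points of $\mathcal{K}$ of absolute value at most $|a|+r$. Indeed, if $|a|\geq r$, one can move monotonically with steps of length $r$ and one final step of length in $[r,2r)$. If $0<|a|<r$, one can pass through $a+r\operatorname{sgn}(a)$. Lemma \ref{step} now gives
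\[|g(a)-g(0)|\leq C\big(1+|a|/\sqrt d\big)^{3}\sqrt{\log(2m)}\,d^{-1/4},\qquad a\in\mathcal{K}.\]
Average over the law of $K$, using $EK^{4}\leq d+3d^{2}$ and the second part of (\ref{levels}).
\end{proof}

\begin{rem}
The theorem is false for H\'ajek's coefficient. Take a design with large $d$ and small $p_{1}$, keep $x_{2},\dots,x_{N}$ fixed and let $x_{1}\to\infty$. With probability at least $1-\pi_{1}$ the estimator $x(S)$ stays in a fixed bounded interval. But $R_{0}(x)\to\infty$, so that $|T(x,R_{0}(x))|\to\infty$ on the event $\{\xi_{1}=0,K\neq0\}$. The lower limit of $\Delta(x;R_0(x))$ is therefore at least $1-\pi_{1}-p_{1}-Cd^{-1/2}$.
\end{rem}

The next theorem shows that no choice of coefficients works for all designs and populations beyond the range $\log m=o(\sqrt d)$. The example is a version of Talagrand's random monotone function \cite{Tal}.

\begin{thm}[Optimality of the range]\label{threshold}
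Let $N$ be even and $p_{i}=1/2$ for all $i$, so that $S$ is a simple random sample and $d=N/4$. For every $\epsilon\in(0,1]$ there is a $c_{\epsilon}>0$ with the following property. For all sufficiently large $N$ there are $m\leq e^{\epsilon\sqrt N}$ vectors $x^{j}\in\{0,1\}^{N}$ such that
\[\Delta\big((x^{j});(b_{j})\big)\geq c_{\epsilon}\qquad\text{for all }b_{1},\dots,b_{m}\in\mathbb{R}.\]
\end{thm}

\begin{proof}
Let $\Phi$ be the standard normal distribution function and put
\[\zeta:=\min\{1-e^{-\epsilon^{2}/2},\Phi(-1)\},\quad\mu:=\zeta/26,\quad k:=\lfloor\epsilon\sqrt N\rfloor,\quad m:=3\lfloor\mu2^{k}\rfloor.\]
For independent uniform $k$-subsets $B,B'$ of $U$, Result \ref{hoeffding} gives $E2^{|B\cap B'|}\leq(1+k/N)^{k}\leq e$. Hence there exist $k$-subsets $B_{1},\dots,B_{m}$ such that
\begin{equation}\label{pairs}
\sum_{j<j'}P\{B_{j}\cup B_{j'}\subset\xi\}\leq\tfrac{e}{2}m^{2}4^{-k}\leq13\mu^{2}.
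\end{equation}
Let $x^{j}$ be the indicator vector of $B_{j}$. Given $b_{1},\dots,b_{m}$, choose a set $\mathcal{J}$ of $m/3$ indices on which the $b_{j}$ are all zero, all positive or all negative. Note that $|\mathcal{J}|2^{-k}\to\mu$. Take $J_{j}:=\mathbb{R}$ for $j\notin\mathcal{J}$.

In the first case take $J_{j}:=(-\infty,k-1]$ for $j\in\mathcal{J}$. Since
\[P\{B_{j}\subset S\}=2^{-k}\prod_{i=0}^{k-1}\Big(1-\frac{i}{N-i}\Big)\leq2^{-k}e^{-k(k-1)/(2N)},\]
the complement of the rectangle has probability at most $\mu e^{-\epsilon^{2}/2}+o(1)$ under CPS. By Bonferroni's inequality and (\ref{pairs}), it has probability at least $\mu-13\mu^{2}-o(1)$ under Poisson sampling.

In the other two cases take $J_{j}:=(-\infty,k]$ for $j\in\mathcal{J}$. The complement of the rectangle has probability zero under CPS. Under Poisson sampling it contains the events $\{B_{j}\subset\xi,\ b_{j}K<0\}$, $j\in\mathcal{J}$. Given $B_{j}\subset\xi$, the variable $2K/\sqrt N$ is asymptotically normal with mean $\epsilon$ and variance one. By Bonferroni's inequality the union of these events has probability at least $\mu\Phi(-1)-13\mu^{2}-o(1)$.

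In every case $\Delta\geq\mu\zeta/2-o(1)$, where the $o(1)$ term does not depend on the $b_{j}$.
\end{proof}

\subsection{One study variable}

For a single variable it pays to trim more heavily. The resulting rate is optimal for each individual design.

\begin{thm}[Exact rate]\label{cuberoot}
There are absolute constants $c,C>0$ such that every CPS design with $d\geq C$ satisfies
\[cd^{-1/3}\leq\sup_{x\in\mathbb{R}^{N}}\inf_{b\in\mathbb{R}}\Delta(x;b)\leq\sup_{x\in\mathbb{R}^{N}}\Delta\big(x;R_{d^{2/3}}(x)\big)\leq Cd^{-1/3}.\]
\end{thm}

\begin{proof}
Put $\lambda:=d^{2/3}$ and consider first the upper bound. Let $z$ be the residual vector of $x$ and let $O:=O^{-}\cup O^{+}$. Take $S$ and $\xi$ independent and define $Z':=z(S\cap O)+z(\xi\cap O^{0})$. By Lemma \ref{local},
\begin{equation}\label{tv}
d_{TV}(Z',z(\xi))\leq Cd^{-1/3}.
\end{equation}
In view of (\ref{shift}), it remains to compare the distribution functions of $z(S)$ and $Z'$. Let $\ell:=\max_{O^{0}}|z_{i}|$. If $\ell=0$, then $Z'=z(S)$. Otherwise (\ref{trim}) shows that $|z_{i}|\geq\ell$ throughout one of the sets $O^{\pm}$. For the units of that set $1-Q(z_{i}\xi_{i};\ell/2)=\min(p_{i},1-p_{i})\geq v_{i}$. Result \ref{rogozin} gives $Q(z(\xi);\ell/2)\leq C\lambda^{-1/2}$, and by (\ref{tv})
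\begin{equation}\label{conc}
Q(Z';2\ell)\leq Cd^{-1/3}.
\end{equation}

Define $\varphi(t,\theta):=\prod_{i\in O^{0}}\varphi_{i}(tz_{i}+\theta)$ and $\sigma^{2}:=\sum_{i\in O^{0}}v_{i}z_{i}^{2}$. Writing $\one\{K=0\}$ as a Fourier integral gives
\[Ee^{\ii tz(S)}=\frac{\exp(\ii t\sum_{i\in O^{0}}p_{i}z_{i})}{2\pi P\{K=0\}}\int_{-\pi}^{\pi}E\big[e^{\ii tz(\xi\cap O)+\ii\theta(|\xi\cap O|-p(O))}\big]\varphi(t,\theta)\,d\theta.\]
The same formula with $\varphi(t,0)\varphi(0,\theta)$ in place of $\varphi(t,\theta)$ gives $Ee^{\ii tZ'}$. Therefore
\[|Ee^{\ii tz(S)}-Ee^{\ii tZ'}|\leq C\sqrt d\int_{-\pi}^{\pi}\Gamma(t,\theta)\,d\theta,\qquad\Gamma(t,\theta):=|\varphi(t,\theta)-\varphi(t,0)\varphi(0,\theta)|.\]

Let $|t|\leq1/(2\ell)$ and $|\theta|\leq\pi$. By (\ref{trim}), $\sum_{i\in O^{0}}v_{i}(tz_{i}+\theta)^{2}=\sigma^{2}t^{2}+v(O^{0})\theta^{2}$. Hence (\ref{chf}) bounds the moduli of both terms in $\Gamma$ by $\Lambda:=\exp\{-c(\sigma^{2}t^{2}+d\theta^{2})\}$. If $|\theta|\leq1/2$, the difference of their logarithms is
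\[\sum_{i\in O^{0}}\int_{0}^{tz_{i}}\!\int_{0}^{\theta}\big[\psi_{i}''(s+s')+v_{i}\big]\,ds'\,ds,\]
where the terms $v_{i}$ could be inserted because $\sum_{i\in O^{0}}v_{i}z_{i}=0$. By (\ref{chf}), the Cauchy-Schwarz inequality and the bound $|e^{w}-e^{w'}|\leq|w-w'|\max(|e^{w}|,|e^{w'}|)$, it follows that
\[\Gamma(t,\theta)\leq C\big(\sigma^{2}t^{2}|\theta|+\sigma|t|\sqrt d\,\theta^{2}\big)\Lambda,\qquad|\theta|\leq1/2.\]
For the other values of $\theta$, note that $|\varphi(t,\theta)-\varphi(0,\theta)|$ and $|\varphi(t,0)-1|$ are both at most $\sigma|t|$. So $\Gamma\leq2\min(\sigma|t|,\Lambda)\leq2(\sigma|t|\Lambda)^{1/2}$. Integration over $\theta$ yields
\[|Ee^{\ii tz(S)}-Ee^{\ii tZ'}|\leq Cd^{-1/2}\big((\sigma|t|)^{1/2}+\sigma^{2}t^{2}\big)e^{-c\sigma^{2}t^{2}}.\]
The integral of the right side with respect to $dt/|t|$ is at most $Cd^{-1/2}$. The upper bound now follows from Result \ref{smoothing}, (\ref{conc}) and (\ref{tv}).

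For the lower bound choose any set $O$ with $\lambda\leq v(O)\leq\lambda+1/4$ and let $x$ be its indicator vector. Let $J:=\{w:(w-p(O))^{2}\leq v(O)/4\}$. For every integer $w\in J$, Lemma \ref{local} gives
\begin{equation}\label{excess}
\frac{P\{x(S)=w\}}{P\{x(\xi)=w\}}\geq\exp\Big\{\frac{v(O)}{2d}-\frac{v(O)}{8(d-v(O))}\Big\}-Cd^{-1/2}\geq1+\tfrac14d^{-1/3}.
\end{equation}
Since $P\{x(\xi)\in J\}\geq c$, this proves $\Delta(x;0)\geq cd^{-1/3}$. Now let $b\neq0$ and let $w$ be an integer nearest to $p(O)$. By (\ref{excess}) and Lemma \ref{local}, $P\{x(S)=w\}\geq c\lambda^{-1/2}=cd^{-1/3}$. On the other hand, given $\xi\cap O$, the equation $T(x,b)=w$ determines $|\xi\setminus O|$, so that $P\{T(x,b)=w\}\leq Cd^{-1/2}$. Hence $\Delta(x;b)\geq cd^{-1/3}$ in this case too.
\end{proof}

\begin{rem}
Theorems \ref{main}--\ref{cuberoot} determine the range of $m$ in which a uniform approximation is possible, and the optimal rate for $m=1$. They do not determine the optimal rate for intermediate values of $m$.
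\end{rem}

\section{Horvitz-Thompson and H\'ajek empirical processes}\label{processes}

\subsection{CPS designs with arbitrary inclusion probabilities}

Let $Y_{1},\dots,Y_{N}$ be the values of a study variable and let $\mathcal{F}$ be a class of real-valued functions of it. As in \cite{Pas}, $P_{d}$ and $E_d$ now denote probability and expectation with the population held fixed. With $x_{i}^{f}:=f(Y_{i})/\pi_{i}$, the Horvitz-Thompson empirical process and its trimmed Poisson counterpart are
\[\mathbb{G}_{N}'f:=\frac{x^{f}(S)-\sum_{i}f(Y_{i})}{\sqrt N},\qquad\mathbb{T}_{N}f:=\frac{T(x^{f},R_{\sqrt d}(x^{f}))-\sum_{i}f(Y_{i})}{\sqrt N}.\]

\begin{cor}[Bands of arbitrary shape]\label{bands}
If the vector $(f(Y_{1}),\dots,f(Y_{N}))$ takes at most $m$ values as $f$ ranges over $\mathcal{F}$, then
\[\sup_{l,u:\mathcal{F}\to[-\infty,\infty]}\big|P_{d}\{l\leq\mathbb{G}_{N}'\leq u\}-P_{d}\{l\leq\mathbb{T}_{N}\leq u\}\big|\leq C\left(\frac{\log^{2}(2m)}{d}\right)^{1/4}.\]
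For the indicators of a class of sets of VC dimension $\nu\geq1$, the right side can be replaced by $C\sqrt{\nu\log(N+1)}\,d^{-1/4}$.
\end{cor}

\begin{proof}
Intersect the intervals which belong to functions with the same vector of values, and apply Theorem \ref{main}. For the last claim, $m\leq(N+1)^{\nu}$ by Sauer's lemma.
\end{proof}

\subsection{CPS designs with inclusion probabilities which accumulate at zero}

Consider the model of Subsection 5.2 in \cite{Pas}. The pairs $(Y_{i},X_{i})$ are i.i.d., here with real-valued $Y_{i}$, and $w$ is a positive measurable size function. The inclusion probabilities are $\pi_{i}=\min\{\tau_{N}w(X_{i}),1\}$, where $\tau_{N}$ makes their sum equal to the sample size $n_{N}$. Assume that
\begin{itemize}
\item[\textbf{S0})] $n_{N}/N\to\alpha\in(0,1)$ almost surely;
\item[\textbf{S1})] there are $\beta\in(0,1)$, $\kappa>0$ and a continuous distribution function $H$ such that
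\[\lim_{s\downarrow0}s^{-\beta}P\{w(X_{1})\leq s,\ Y_{1}\leq t\}=\kappa H(t)\qquad\text{for every }t\in(-\infty,\infty].\]
\end{itemize}
Condition S1 implies $E[1/w(X_{1})]=\infty$, so the class of half-lines violates the moment condition of \cite{Pas}. For i.i.d. inverse probability weighted means, tails of this kind are known to produce stable limits \cite{MW}. Theorem \ref{main} makes it possible to obtain a design-based result for the uniform error under CPS by a computation with independent summands.

Let $F$ be the distribution function of $Y_{1}$, let $F_{N}$ be that of the finite population, and put
\[\widehat F_{N}(t):=\frac1N\sum_{i\in S}\frac{\one\{Y_{i}\leq t\}}{\pi_{i}},\qquad\widetilde F_{N}(t):=\frac{\widehat F_{N}(t)}{\widehat F_{N}(\infty)}.\]
These are the Horvitz-Thompson and the H\'ajek estimator of $F_N$. Define $\tau$ by $E\min\{\tau w(X_{1}),1\}=\alpha$ and put $a_{N}:=(\kappa\tau^{-\beta}N)^{1/(1+\beta)}$. Note that $\sqrt N=o(a_{N})$ and $a_{N}=o(N)$. Let $Z$ be the zero-mean $(1+\beta)$-stable L\'evy process with L\'evy measure $\beta y^{-2-\beta}dy$ on $(0,\infty)$.

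\begin{thm}[Conditional stable limits]\label{stable}
Under S0 and S1, for almost every sequence $\{(Y_{i},X_{i})\}_{i=1}^{\infty}$, the following limits hold in distribution under $P_{d}$:
\begin{itemize}
\item[(i)] $\displaystyle\frac{N}{a_{N}}\sup_{t}|\widehat F_{N}(t)-F_{N}(t)|\rightsquigarrow\sup_{0\leq s\leq1}|Z(s)|$;
\item[(ii)] $\displaystyle\frac{N}{a_{N}}\sup_{t}|\widetilde F_{N}(t)-F_{N}(t)|\rightsquigarrow\sup_{t}|Z(H(t))-F(t)Z(1)|$.
\end{itemize}
\end{thm}

\begin{proof}
All statements about the population hold almost surely, and $C'$ denotes constants which may depend on the model. Put $q_{i}:=\min\{\tau w(X_{i}),1\}$. The strong law of large numbers and monotonicity give $\tau_{N}\to\tau$. Hence $\max_{i}|\pi_{i}/q_{i}-1|\to0$ and $N^{-1}\sum_{i}\pi_{i}(1-\pi_{i})\to Eq_{1}(1-q_{1})>0$. H\'ajek \cite{Haj64} showed that $d/\sum_{i}\pi_{i}(1-\pi_{i})\to1$ whenever the denominator diverges (see Result 1 in \cite{Pas}). So $d$ is of order $N$, and Lemma \ref{local} gives $\max_{i}|p_{i}/\pi_{i}-1|=O(N^{-1/2})$.

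First, the problem is reduced to Poisson sampling. Let $(G_{N},G):=(0,0)$ for part (i) and $(G_{N},G):=(F_{N},F)$ for part (ii). In both cases $G_{N}\to G$ uniformly. Define
\[x_{i}^{t}:=\frac{\one\{Y_{i}\leq t\}-G_{N}(t)}{\pi_{i}},\qquad W_{N}(t):=\frac{1}{a_{N}}\sum_{i:Y_{i}\leq t}\frac{\xi_{i}-p_{i}}{\pi_{i}}.\]
The variable $\Xi_N:=a_{N}^{-1}\sup_{t}|x^{t}(S)-\sum_{i}\pi_{i}x_{i}^{t}|$ is the left side of (i) in the first case, and $\widehat F_{N}(\infty)$ times the left side of (ii) in the second case. Since (i) implies $\widehat F_{N}(\infty)\to1$ in $P_{d}$-probability, it suffices to find the limit law of $\Xi_N$. From $|x_{i}^{t}|\leq1/\pi_{i}$ it follows that $|R_{\sqrt d}(x^{t})|\leq(2/d)\sum_{i}p_{i}/\pi_{i}=O(1)$ and $|\sum_{i}(p_{i}-\pi_{i})x_{i}^{t}|=O(\sqrt N)$, uniformly in $t$. Therefore
\[T(x^{t},R_{\sqrt d}(x^{t}))-\sum_{i}\pi_{i}x_{i}^{t}=a_{N}[W_{N}(t)-G_{N}(t)W_{N}(\infty)]+O_{P_{d}}(\sqrt N)\]
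uniformly in $t$. There are at most $N+1$ different vectors $x^{t}$. By Theorem \ref{main} it is thus enough to prove that
\begin{equation}\label{poissonlimit}
\sup_{t}|W_{N}(t)-G(t)W_{N}(\infty)|\rightsquigarrow\sup_{t}|Z(H(t))-G(t)Z(1)|.
\end{equation}
Here $G_{N}$ could be replaced by $G$ because the case $G=0$ shows that $W_{N}(\infty)$ is tight. In that case the right side equals $\sup_{[0,1]}|Z|$ almost surely, since $H$ is continuous.

Fix a positive integer $A$ and let $W_{N}^{A}$ be the part of $W_{N}$ which comes from the units with $a_{N}\pi_{i}\leq A$. By S1, the number of $i\leq N$ with $Y_{i}\leq t$ and $a_{N}q_{i}\leq u$ is binomial with mean $a_{N}(H(t)u^{\beta}+o(1))$. Apply Bernstein's inequality and the Borel-Cantelli lemma for rational $u$ and for rational or infinite $t$. By monotonicity and continuity it follows that
\[\nu_{N}:=a_{N}^{-1}\sum_{i=1}^{N}\delta_{(Y_{i},a_{N}\pi_{i})}\ \to\ H(dt)\,\beta u^{\beta-1}du\qquad\text{weakly on }\mathbb{R}\times[0,A].\]
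The points $(Y_{i},a_{N}\pi_{i})$ in this strip are selected by $\xi$ independently and with uniformly vanishing probabilities. The mean measure of the selected points is $(1+o(1))u\,\nu_{N}(dt,du)$. They therefore converge in law to a Poisson point process with the finite intensity $H(dt)\,\beta u^{\beta}du$. Moreover, $W_{N}^{A}(t)$ is the sum of $1/u$ over the selected points $(y,u)$ with $y\leq t$, minus a nonrandom term which converges uniformly to $A^{\beta}H(t)$. Almost surely the limit points have positive second coordinates and distinct first coordinates at which $G$ is continuous, and the supremum in (\ref{poissonlimit}) is continuous at such configurations. This proves (\ref{poissonlimit}) with $W_{N}^{A}$ in place of $W_{N}$ and with $Z$ replaced by $Z^{A}$, the compensated sum of its jumps of size at least $1/A$.

Finally, consider the other units. By S1, $P\{q_{1}\leq s\}\leq C's^{\beta}$ for all $s>0$, and hence $E[q_{1}^{-1}\one\{q_{1}>s\}]\leq C's^{\beta-1}$. So
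\[\Sigma_{N}:=a_{N}^{-2}\sum_{i=1}^{N}q_{i}^{-1}\one\{a_{N}q_{i}>A/2\}\]
has mean at most $C'A^{\beta-1}$, and its terms are independent, nonnegative and at most $2/(Aa_{N})$. Bernstein's inequality and the Borel-Cantelli lemma give $\limsup_{N}\Sigma_{N}\leq C'A^{\beta-1}$. For large $N$ the design variance of $W_{N}(\infty)-W_{N}^{A}(\infty)$ is at most $2\Sigma_{N}$. Doob's inequality, with the units ordered by $Y_{i}$, yields
\[\limsup_{N\to\infty}E_{d}\sup_{t}|W_{N}(t)-W_{N}^{A}(t)|^{2}\leq C'A^{\beta-1}.\]
Similarly, $E\sup_{[0,1]}|Z-Z^{A}|^{2}\leq4\int_{0}^{1/A}\beta y^{-\beta}dy\leq C'A^{\beta-1}$. Letting $A\to\infty$ proves (\ref{poissonlimit}) and the theorem.
\end{proof}

\end{document}
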